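# Sharp exponential bounds for the gap-free computation of an eigenprojector of a dual quaternion Hermitian matrix by matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power method for dual quaternion Hermitian matrices, and its improvements by Chen and Zhang, converge at a rate governed by the eigenvalue distribution. We determine how far any method based on matrix–vector products can remove this dependence. We assume exact arithmetic, and that both parts of the matrix have spectral norm at most one. Accuracy is measured by the residual of the projector $\hat v\hat v^*$ used in deflation. Unlike the residual of the vector $\hat v$, it detects a wrong dual part when eigenvalues share a standard part. Over matrices of all orders, the best deterministic method needs $\exp((\pi/8+o(1))/\delta)$ products in the worst case to find any pair with projector residual $\delta$. The optimal rate after $k$ products is therefore $(\pi/8+o(1))/\ln k$, against $\Theta(1/k)$ without a dual part. Randomization lowers $\pi/8$ to exactly $\pi/16$ for orders up to $n$, provided $\delta\ln n\to\infty$ and $\delta\ln\ln n\to0$.

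**Keywords:** Dual quaternion Hermitian matrix · Power method · Dual complex adjoint matrix · Matrix–vector complexity · Lower bound

## 1 Introduction

Eigenpairs of dual quaternion Hermitian matrices are used in multi-agent formation control [17] and in the synchronization of rigid motions [22]. Qi and Luo [16] showed that such a matrix is unitarily diagonalizable and that its eigenvalues are dual numbers.

Cui and Qi [7] proved that the power method converges linearly to a strict dominant eigenvalue. Other methods include Rayleigh quotient iteration [10], a Jacobi method [3] and a non-Hermitian power method [21]. Chen and Zhang [2] accelerated the power method with the dual complex adjoint matrix [4] and Aitken extrapolation, obtaining DCAM-PM and ADCAM-PM. They identified two weaknesses of power methods: the speed depends on the eigenvalue distribution, and convergence can fail when two eigenvalues differ only in their dual parts. Their remedy, EDDCAM-EA, uses a full eigendecomposition. It is natural to ask whether a better method based on matrix–vector products could remove both weaknesses.

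For ordinary symmetric matrices, dependence on the spectrum can be removed cheaply. By work of Kuczyński [13] and Chou [6], $\Theta(1/\delta)$ products are necessary and sufficient for a deterministic method to reach residual $\delta$ in large dimension. Random starts were analyzed in [14], and lower bounds for randomized matrix–vector algorithms appear in [1, 5, 9, 19]. To our knowledge, the only earlier lower bounds for the residual of a dual eigenpair are those inherited from the ordinary case, which are polynomial in $1/\delta$.

We show that the dual part makes the problem exponentially harder. Our results assume exact arithmetic and that both parts of the matrix have norm at most one.

(i) We measure accuracy by the residual $e_P$ of the projector $\hat v\hat v^*$. The vector residual $e_\lambda$ of [2] can be arbitrarily small while the dual part of the eigenvalue is wrong by $1$ (Example 1), and $e_P$ repairs this (Proposition 1). The choice matters, since $e_\lambda\le\delta$ alone takes only polynomially many products (Proposition 2).

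(ii) To reach $e_P\le\delta$ for any eigenpair, dominant or not, deterministic methods need $\exp((\pi/8-o(1))/\delta)$ products and randomized methods need $\exp((\pi/16-o(1))/\delta)$ (Theorem 1). The hard matrices have exponentially large order. This is unavoidable, because $n$ products reveal a matrix of order $n$.

(iii) A method built on the dual complex adjoint matrix uses $\delta^{-O(1)}e^{\pi/(8\delta)}$ products for every order and every spectrum. With a random start it uses $\delta^{-O(1)}e^{\pi/(16\delta)}\ln(2n)$ products (Theorem 2).

Section 2 fixes the notation and the model. Section 3 discusses the projector residual. Section 4 proves the lower bounds, Section 5 gives the matching method, and Section 6 concludes.

## 2 Preliminary

### 2.1 Dual quaternion matrices

Let $\mathbb Q$ denote the quaternions and $\mathrm{sc}$ the scalar part. We give $\mathbb Q^n$ the real inner product $\langle u,v\rangle=\mathrm{sc}(u^*v)$. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix.

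A dual quaternion Hermitian matrix is $\hat Q=A+B\varepsilon$, where $A,B\in\mathbb Q^{n\times n}$ are Hermitian and $\varepsilon^2=0$. We call it *normalized* if $\|A\|,\|B\|\le1$. A vector $\hat v=x+y\varepsilon$ is a *unit* vector if $\|x\|=1$ and $\langle x,y\rangle=0$. As in [2, 7],
$$\|x+y\varepsilon\|_{2^R}^2=\|x\|^2+\|y\|^2,\qquad \|X+Y\varepsilon\|_{F^R}^2=\|X\|_F^2+\|Y\|_F^2 .$$

The eigenvalues of $\hat Q$ are the dual numbers $\lambda_*+\mu_*\varepsilon$, where $\lambda_*$ is an eigenvalue of $A$ with eigenprojector $\Pi$, and $\mu_*$ is an eigenvalue of $\Pi B\Pi$ on the range of $\Pi$ [16, Theorem 4.1 and its proof].

For complex $A_1,A_2,v_1,v_2$, put
$$\mathcal J(A_1+A_2\mathbf j)=\begin{bmatrix}A_1&A_2\\-\overline{A_2}&\overline{A_1}\end{bmatrix},\qquad \mathcal F(v_1+v_2\mathbf j)=\begin{bmatrix}v_1\\-\overline{v_2}\end{bmatrix}.$$
The map $\mathcal F:\mathbb Q^n\to\mathbb C^{2n}$ is a bijective real-linear isometry, $\mathcal J$ preserves Hermitian matrices, and $\mathcal F(Av)=\mathcal J(A)\mathcal F(v)$. Applying $\mathcal J$ to both parts of $\hat Q$ gives the dual complex adjoint matrix [2, 4].

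### 2.2 Matrix–vector algorithms

An algorithm is told the order of $\hat Q$ and the tolerance. It accesses $\hat Q$ only through products $\hat Q\hat u$ with adaptively chosen dual quaternion vectors $\hat u$. All other computation is exact and free, and may treat standard and dual parts separately. Randomized algorithms are assumed measurable.

A product with $\mathcal J(\hat Q)$ is equivalent to a product with $\hat Q$. The model thus contains DCAM-PM, ADCAM-PM, every other extrapolation of the power method, and all Krylov methods.

## 3 Projector Residual

For a dual number $\hat\lambda=\lambda+\mu\varepsilon$ and a vector $\hat v=x+y\varepsilon$, we have $\hat Q\hat v-\hat v\hat\lambda=r_0+r_1\varepsilon$, where
$$r_0=(A-\lambda)x,\qquad r_1=(A-\lambda)y+(B-\mu)x. \tag{1}$$
The error reported in [2] is $e_\lambda=\|r_0+r_1\varepsilon\|_{2^R}$.

**Definition 1.** Let $\hat v$ be a unit vector and $\hat P=\hat v\hat v^*$. The *projector residual* of $(\hat\lambda,\hat v)$ is
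$$e_P=\|\hat Q\hat P-\hat\lambda\hat P\|_{F^R}.$$

The deflation step of [2, Algorithm 2] replaces $\hat Q$ by $\hat Q-\hat\lambda\hat P$. Since $(\hat Q-\hat\lambda\hat P)\hat P=\hat Q\hat P-\hat\lambda\hat P$, the number $e_P$ measures what remains of the deflated direction.

**Lemma 1.** (i) *A unit vector $\hat v$ can be modified so that $x^*y=0$, without changing $x$ or $\hat P$. In that case*
$$e_P^2=\|r_0\|^2+\|r_1\|^2+\|r_0\|^2\|y\|^2 .$$
(ii) *Let $\|x\|=1$, let $y$ be arbitrary, and define $r_0,r_1$ by (1). Then $\hat\lambda$ and the unit vector $x+(y-xx^*y)\varepsilon$ have*
$$e_P\le\|r_0\|+\|r_1\|+\|r_0\|\|y\|.$$

*Proof.* Let $c=x^*y$. In (i), $c$ is purely imaginary, so $1-c\varepsilon$ is a unit dual quaternion, and we replace $\hat v$ by $\hat v(1-c\varepsilon)$. The formula follows from
$$\hat Q\hat P-\hat\lambda\hat P=r_0x^*+(r_1x^*+r_0y^*)\varepsilon .$$
In (ii), the new dual residual is $r_1-r_0c$. Apply (i), the triangle inequality, and $|c|^2+\|y-xc\|^2=\|y\|^2$. ∎

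The term $\|r_0\|\|y\|$ is important when standard parts coincide.

**Example 1.** Let $\hat Q=\operatorname{diag}(1+\varepsilon,1-\varepsilon,0)$, and let $c,s>0$ satisfy $c^2+s^2=1$. Take $x=(c/\sqrt2,c/\sqrt2,s)^T$ and $y=-Bx/s^2$. Then $\hat v$ is a unit vector with Rayleigh quotient $\hat\lambda=c^2+0\varepsilon$. Moreover $\|r_0\|=sc$ and $r_1=0$. For small $s$, this pair passes the stopping test of DCAM-PM at any prescribed tolerance, although the eigenvalues with standard part near $c^2$ have dual parts $\pm1$.

**Proposition 1.** *Let $\hat Q$ be normalized, and let the distinct eigenvalues of $A$ be at least $\Delta$ apart, with arbitrary multiplicities. If $e_P\le\delta\le\Delta/4$, then $\hat Q$ has an eigenvalue $\lambda_*+\mu_*\varepsilon$ with $|\lambda-\lambda_*|\le\delta$ and $|\mu-\mu_*|\le4\delta(1+1/\Delta)$.*

*Proof.* Assume $x^*y=0$. Let $\lambda_*$ be an eigenvalue of $A$ nearest to $\lambda$, with eigenprojector $\Pi$. Then $|\lambda-\lambda_*|\le\|r_0\|$ and $\|(I-\Pi)x\|\le2\delta/\Delta\le1/2$. By (1),
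$$(\Pi B\Pi-\mu)\Pi x=\Pi r_1-(\lambda_*-\lambda)\Pi y-\Pi B(I-\Pi)x .$$
The right side has norm at most $2\delta+2\delta/\Delta$, and $\|\Pi x\|\ge1/2$. ∎

From now on no gap is assumed.

**Definition 2.** Let $K_{\rm det}(\delta,n)$ be the least $k$ such that some deterministic algorithm with at most $k$ products returns a pair with $e_P\le\delta$ for every normalized matrix of order at most $n$. Define $K_{\rm ran}(\delta,n)$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on each input.

## 4 Lower Bound for All Matrix–Vector Methods

In this section we construct matrices for which $e_P\le\delta$ forces the standard residual to be exponentially small. We then show that such a residual is expensive to reach.

### 4.1 A family with infinitesimal coupling at many scales

Fix $\sigma\in(0,1/4)$. For small $\delta$, put
$$L=\Big\lfloor\frac{(1-2\sigma)\pi}{8\sigma\delta}\Big\rfloor,\qquad a_j=\sigma e^{-\sigma j},\qquad b_j=\frac{\sqrt{2(L-j)+1}}{L}\qquad(1\le j\le L).$$
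Then $\sum_ja_j\le1$, and the last $i$ entries of $b$ form a vector of norm $i/L$.

We use the Jordan–Wigner matrices [12]. Let $X=\begin{bmatrix}0&1\\1&0\end{bmatrix}$ and $Z=\operatorname{diag}(1,-1)$, and let $X_j,Z_j$ act on the $j$th factor of $(\mathbb R^2)^{\otimes L}$. Set
$$G_j=Z_1\cdots Z_{j-1}X_j,\qquad G_j'=Z_jG_j .$$
For a real symmetric matrix $H$ with $\|H\|\le1/2$, define $\hat Q_H=A+B\varepsilon$ by
$$A=\frac12\sum_ja_jZ_j\otimes I+I\otimes H,\qquad B=\sum_jb_jG_j\otimes I. \tag{2}$$

For $c\in\mathbb R^L$, write $G(c)=\sum_jc_jG_j\otimes I$ and $G'(c)=\sum_jc_jG'_j\otimes I$. Products and quotients of vectors in $\mathbb R^L$ are taken entrywise.

The $G_j$ are symmetric, orthogonal and pairwise anticommuting. The $G_j'$ are skew-symmetric, orthogonal and pairwise anticommuting. Each $Z_j$ anticommutes with $G_j$ and $G'_j$ and commutes with the others. Hence, for every unit quaternion vector $x$,
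$$\|G(c)x\|=\|G'(c)x\|=\|c\|,\qquad \langle G(c)x,Bx\rangle=b^Tc, \tag{3}$$
and the commutators with $A$ are
$$[A,G(c)]=G'(ac),\qquad [A,G'(c/a)]=G(c). \tag{4}$$
In particular $\hat Q_H$ is normalized.

**Lemma 2.** *Let $\|x\|=1$, let $y,\lambda,\mu$ be arbitrary, and define $r_0,r_1$ by (1) and (2). For every $c\in\mathbb R^L$,*
$$|\langle x,G(c)x\rangle|\le2\|r_0\|\,\|c/a\|, \tag{5}$$
$$b^Tc\le2|\mu|\,\|r_0\|\,\|c/a\|+\|y\|\,\|ac\|+\big(\|r_1\|+\|r_0\|\|y\|\big)\|c\|. \tag{6}$$

*Proof.* By (4) and skew-symmetry, $\langle x,G(c)x\rangle=2\langle r_0,G'(c/a)x\rangle$, which gives (5). Also $(A-\lambda)G(c)x=G(c)r_0+G'(ac)x$. Taking the inner product of $r_1$ with $G(c)x$ therefore gives
$$b^Tc=\mu\langle x,G(c)x\rangle-\langle G'(ac)x,y\rangle-\langle G(c)r_0,y\rangle+\langle G(c)x,r_1\rangle .$$
Now apply (3) and (5). ∎

**Lemma 3.** *There is $\delta_0(\sigma)>0$ such that the following holds for $\delta<\delta_0(\sigma)$ and every $H$. If $\|x\|=1$ and each of $\|r_0\|$, $\|r_1\|$, $\|r_0\|\|y\|$ is at most $\delta$, then*
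$$\|r_0\|<\exp\Big(-\frac{(1-3\sigma)\pi}{8\delta}\Big).$$

*Proof.* Let $w=\|r_0\|$. Since $\sigma e^\sigma\le1$, it suffices to show $w<\sigma e^{-\sigma(1-\sigma)L}$. Suppose otherwise. Then $w=\sigma e^{-\sigma\ell}$ for a real $\ell$ with $1\le\ell\le(1-\sigma)L$. Put
$$m=1-\ell/L\in[\sigma,1],\qquad m'=(1+\sigma)m .$$
Below, $o(1)$ refers to $\delta\to0$ with $\sigma$ fixed, and is uniform in all other data.

We first bound $\mu$. The identity $\langle x,r_1\rangle=\langle r_0,y\rangle+\langle x,Bx\rangle-\mu$ gives $|\mu|\le|\langle x,Bx\rangle|+2\delta$. Split $B=G(b)$ according to whether $a_j\ge w/\sqrt\delta$. By (5), the indices that satisfy this inequality contribute at most $2\sqrt\delta$ to $|\langle x,Bx\rangle|$. The others satisfy $j>\ell-\ln(1/\delta)/(2\sigma)$, so the corresponding part of $b$ has norm at most $m+o(1)$. Thus $|\mu|\le m'$ for small $\delta$.

Next put
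$$a_*=w\sqrt{2m'/\delta},\qquad\rho_j=\frac{a_j}{a_*},\qquad c_j=\frac{b_j}{\rho_j^2+\rho_j^{-2}},\qquad \Sigma=b^Tc .$$
Then $\|\rho c\|^2+\|c/\rho\|^2=\Sigma$ and $\|c\|^2\le\Sigma$. Since $\|y\|\le\delta/w$, inequality (6) yields
$$\Sigma\le\sqrt{2m'\delta}\,\big(\|c/\rho\|+\|\rho c\|\big)+2\delta\|c\|\le\big(2\sqrt{m'\delta}+2\delta\big)\sqrt\Sigma .$$
Hence
$$\Sigma\le(4+o(1))\,m'\delta. \tag{7}$$

We now bound $\Sigma$ from below. For $j\le\ell$ we have $b_j^2\ge2m/L$. The numbers $\ln\rho_j$ form an arithmetic progression of step $-\sigma$. Also $\rho_1\to\infty$ because $a_*\le\sqrt{2m'\delta}$, and $\rho_{\lfloor\ell\rfloor}\le e^\sigma\sqrt{\delta/(2m')}\to0$.

The function $1/(2\cosh2u)$ is unimodal, with integral $\pi/4$ and maximum $1/2$. Its sum over any two-sided infinite progression of step $\sigma$ is therefore at least $\pi/(4\sigma)-1/2$. The terms outside $1\le j\le\ell$ contribute $o(1)$, so
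$$\Sigma\ge\frac{2m}{L}\Big(\frac{\pi}{4\sigma}-\frac12-o(1)\Big).$$
Together with (7), this gives
$$L\ge\frac{\pi}{8\sigma\delta}\Big(\frac{1-2\sigma/\pi}{1+\sigma}-o(1)\Big).$$
Since $(1-2\sigma/\pi)/(1+\sigma)>1-2\sigma$, this contradicts the definition of $L$. ∎

### 4.2 The cost of a small standard residual

One product with $\hat Q_H$ reveals many products with $H$ at once, so we need a bound on rounds of products. The next lemma is a batched form of the resisting-oracle argument [6, 15] and of the reduction to block Krylov methods of Chewi et al. [5].

A *$(k,p)$-procedure* works in $k$ rounds. In each round it submits $p$ real vectors and receives their products with $H$. At the end it outputs $p$ real vectors.

**Lemma 4.** *Let $k,p\ge1$, $m=k+2$ and $N=(k+1)p$.*

(i) *For every deterministic $(k,p)$-procedure in dimension $mN$, there is a real symmetric $H$ with $\|H\|\le1/2$ such that each output $z$ satisfies*
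$$\|(H-\lambda)z\|\ge\frac{\|z\|}{4(k+2)}\qquad\text{for all }\lambda\in\mathbb R.$$

(ii) *There is a random real symmetric $H$ of order $320mN$, with $\|H\|\le1/2$, such that for every $(k,p)$-procedure, with probability at least $0.9$, all outputs $z$ satisfy*
$$\|(H-\lambda)z\|\ge\frac{\|z\|}{34(2k+1)^2}\qquad\text{for all }\lambda\in\mathbb R.$$

*Proof.* We take $H=O^T\Lambda O$, with $\Lambda$ diagonal and $O$ orthogonal. The matrix $\Lambda$ and auxiliary vectors $g_1,\dots,g_N$ are specified below. We define $O$ gradually on a subspace $\mathcal W$, initially $\{0\}$. Each round has two phases.

1. For each submitted $v\notin\mathcal W$, let $u$ be its normalized component orthogonal to $\mathcal W$. Define $Ou$ as the normalized component of the next unused $g_j$ orthogonal to $O\mathcal W$. Add $u$ to $\mathcal W$.
2. For each submitted $v$ with $\Lambda Ov\notin O\mathcal W$, choose a unit $u\perp\mathcal W$. Define $Ou$ as the normalized component of $\Lambda Ov$ orthogonal to $O\mathcal W$. Add $u$ to $\mathcal W$.

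The answers $O^T\Lambda Ov$ are then determined. We treat the outputs by phase 1, and finally extend $O$ to the whole space. By induction on the rounds, every output $z$ satisfies
$$Oz\in\mathcal K:=\operatorname{span}\{\Lambda^ig_j:\ 0\le i\le k,\ 1\le j\le N\}.$$
It remains to bound the residual of $\Lambda$ on $\mathcal K$.

(i) Let $\Theta=\operatorname{diag}(\theta_i)$, where $\theta_i=i/m-1/2$ for $1\le i\le m$. Choose a unit $g\in\mathbb R^m$ such that the entries of $\Theta^ig$ sum to zero for $0\le i\le k$. This imposes only $m-1$ linear conditions. Put $\Lambda=\Theta\otimes I_N$ and $g_j=g\otimes e_j$. When $g_j$ is first used it is orthogonal to $O\mathcal W$, so phase 1 is well defined.

A vector in $\mathcal K$ consists of $N$ blocks $v\in\mathbb R^m$ with $\sum_iv_i=0$. Let $\theta_{i_0}$ be a node nearest to $\lambda$, and let $r=\|(\Theta-\lambda)v\|$. For $i\ne i_0$ we have $|\theta_i-\lambda|\ge(|i-i_0|-1/2)/m$. Therefore
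$$\sum_{i\ne i_0}v_i^2\le4m^2r^2,\qquad v_{i_0}^2=\Big(\sum_{i\ne i_0}v_i\Big)^2\le r^2\sum_{i\ne i_0}(\theta_i-\lambda)^{-2}\le\pi^2m^2r^2 .$$
Thus $\|v\|\le4mr$, which proves (i).

(ii) Let $\xi_i=\cos((2i-1)\pi/(2m))$ for $1\le i\le m$. Give $\Lambda$ the eigenvalues $\xi_i/2$, each with multiplicity $q=320N$. Let the $g_j$ be independent standard Gaussian vectors. Choose the vectors $u$ in phase 2, and the final extension, uniformly at random.

Given its restriction to $\mathcal W$, a Haar orthogonal matrix is a uniformly random isometry from $\mathcal W^\perp$ to $(O\mathcal W)^\perp$. Each step above samples from this conditional law. So the construction has the same law as running the procedure on $O^T\Lambda O$ with a Haar matrix $O$ drawn in advance.

Let $\Omega_i$ be the $q\times N$ block of $[g_1,\dots,g_N]$ belonging to $\xi_i/2$. Its singular values lie within $\sqrt N+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$ [8, Theorem II.13]. Take $t=\sqrt q/4$. With probability at least $1-2me^{-10N}\ge0.9$, the singular values of all blocks lie in $[\sqrt q/2,3\sqrt q/2]$.

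A vector in $\mathcal K$ has blocks $\Omega_if(\xi_i)$, where $f$ is an $\mathbb R^N$-valued polynomial of degree at most $k$. Let $\nu$ be the arcsine probability measure on $[-1,1]$. Averaging over the $\xi_i$ agrees with integration against $\nu$ up to degree $2k+3$. Expansion in Chebyshev polynomials gives
$$\|f(\xi)\|^2\le(2k+1)\int\|f\|^2d\nu\qquad(|\xi|\le1).$$
An interval of length $2h$ has $\nu$-measure at most $\sqrt h$. For $h=1/(4(2k+1)^2)$, at least half of $\int\|f\|^2d\nu$ thus comes from $|\xi-2\lambda|\ge h$. The relative residual on $\mathcal K$ is therefore at least
$$\frac13\cdot\frac h2\cdot\frac1{\sqrt2}\ge\frac1{34(2k+1)^2}.\qquad∎$$

**Theorem 1.** *For every $\theta\in(0,1)$ there are $C,\delta_0>0$ such that, for $\delta<\delta_0$ and $n\ge e^{C/\delta}$,*
$$K_{\rm det}(\delta,n)\ge\exp\frac{(1-\theta)\pi}{8\delta},\qquad K_{\rm ran}(\delta,n)\ge\exp\frac{(1-\theta)\pi}{16\delta}.$$

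*Proof.* Take $\sigma=\theta/4$, and consider a successful algorithm with $k$ products. We may assume $1\le k\le e^{\pi/(8\delta)}$.

Split a dual quaternion vector along the first tensor factor in (2), and then into real components. This gives $p=8\cdot2^L$ real vectors, whose products with $H$ determine the product with $\hat Q_H$. The algorithm thus defines a $(k,p)$-procedure. As its outputs we take the real components of the returned standard part $x$, padded with zeros. Choose $H$ by Lemma 4. The order of $\hat Q_H$ is at most $e^{C/\delta}$ for some $C=C(\sigma)$.

The matrix $\sum_ja_jZ_j$ is diagonal, so $A-\lambda$ acts on each component of $x$ as a real shift of $H$. Summing squares gives $\|r_0\|\ge1/(4(k+2))$ in the deterministic case. In the randomized case, $\|r_0\|\ge1/(34(2k+1)^2)$ with probability at least $0.9$, and hence on some successful run.

By Lemmas 1 and 3, success implies $\|r_0\|<\exp(-(1-3\sigma)\pi/(8\delta))$. Comparing these bounds proves the theorem for small $\delta$. ∎

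**Remark 1.** The hypotheses of Lemma 3 also follow from $e_\lambda\|\hat v\|_{2^R}\le\delta$. So Theorem 1 holds for that criterion too. A method that makes $e_\lambda$ very small with fewer products must, on some inputs, return a vector with a very large dual part.

## 5 A Method That Attains the Lower Bound

We pass to the dual complex adjoint matrix and write $A,B$ for $\mathcal J(A),\mathcal J(B)$. One product with $\hat Q$ gives both $Au$ and $Bu$ for any $u\in\mathbb C^{2n}$. Since $\lambda$ and $\mu$ are real, $\mathcal F^{-1}$ preserves (1) and all the norms in Lemma 1(ii). Throughout this section, implied constants are absolute, and $h,w,\kappa$ are sufficiently small.

The idea is as follows. Put $D=A-\lambda$. If $x$ is a unit eigenvector of $B-\beta D^2$ with a simple eigenvalue $\mu$, then $y=-\beta Dx$ gives
$$r_1=0,\qquad\|r_0\|\|y\|=\beta\|Dx\|^2=-\frac{d\mu}{d\ln\beta}.$$
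A bounded eigenvalue must have a small derivative somewhere in a long range of $\ln\beta$. We find such a point, and then gain a further factor $\pi/4$ by making the penalty imaginary.

### 5.1 Polynomial filters and ascent steps

Let $I_1=[-2,2]$ and $I_2=[-2,0]$. The index $\alpha=1$ refers to the deterministic method and $\alpha=2$ to the randomized one.

**Lemma 5.** *There is a real polynomial $\psi_h$ of degree $O(h^{-1/\alpha}\ln(1/h))$ such that, on $I_\alpha$,*
$$|\psi_h|\le1,\qquad|\psi_h(z)-(1+z^2/h^2)^{-1/2}|\le h^4 .$$
*If $D$ is Hermitian with spectrum in $I_\alpha$ and $\Psi=\psi_h(D)$, then*
$$\|\Psi\|\le1,\qquad\|D\Psi\|\le2h,\qquad\|x-\Psi x\|\le\|D\Psi x\|/h+h\|x\|. \tag{8}$$

*Proof.* We use Bernstein's theorem [20, Theorem 8.2]. A function that is analytic and bounded by $M$ on $\{\cos(\phi+i\upsilon):\phi\in\mathbb R,\ |\upsilon|<\upsilon_0\}$ has a polynomial approximation of degree $m$ on $[-1,1]$ with error at most $2Me^{-m\upsilon_0}/(e^{\upsilon_0}-1)$.

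The function $f(z)=(1+z^2/h^2)^{-1/2}$ is analytic and bounded by $\sqrt2$ where $(\operatorname{Im}z)^2\le(\operatorname{Re}z)^2+h^2/2$. For a small constant $c$, this region contains $z=2\cos(\phi+i\upsilon)$ when $|\upsilon|<ch$. It also contains $z=-1+\cos(\phi+i\upsilon)$ when $|\upsilon|<c\sqrt h$, because then
$$(\operatorname{Im}z)^2\le4c^2h(1-\cos\phi)\le4c^2h(|\operatorname{Re}z|+h).$$
Approximate $f$ to within $h^4/2$ and divide by $1+h^4/2$. Finally, (8) follows from $|z|f(z)\le h$ and $1-f(z)\le|z|f(z)/h$ for real $z$. ∎

The next lemma is of the type proved in [13, 14]. We include the form that we need.

**Lemma 6.** *One can find $\lambda\in[-1,1]$ and a unit vector $g$ such that $\|(A-\lambda)g\|\le w$ and the spectrum of $A-\lambda$ lies in $I_\alpha$. For $\alpha=1$ this takes $O(w^{-1}\ln(1/w))$ products deterministically. For $\alpha=2$ it takes $O(w^{-1/2}\ln(n/w))$ products and succeeds with probability at least $2/3$.*

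*Proof.* For $\alpha=1$, let $h=w/4$, fix $u\ne0$, and put $g_\lambda=\psi_h(A-\lambda)^2u$. All these vectors lie in one Krylov space of the stated dimension. For every $a\in[-1,1]$,
$$\int_{-1}^1\psi_h(a-\lambda)^4d\lambda\ge\frac h5,\qquad\int_{-1}^1(a-\lambda)^2\psi_h(a-\lambda)^4d\lambda\le2h^3 .$$
By the spectral theorem, some $g_\lambda\ne0$ satisfies $\|(A-\lambda)g_\lambda\|\le4h\|g_\lambda\|$.

For $\alpha=2$, take $u$ uniformly on the unit sphere, and let $\lambda_1$ be the largest eigenvalue of $A$. With probability at least $2/3$, the component of $u$ along a fixed unit eigenvector for $\lambda_1$ has modulus at least $(6n)^{-1/2}$. A Chebyshev polynomial $f$ of degree $O(w^{-1/2}\ln(n/w))$ is bounded by $1$ on $[-2,\lambda_1-w/2]$ and has $f(\lambda_1)\ge4\sqrt{6n}/w$. Then $g=f(A)u$ satisfies
$$\|(A-\lambda_1)g\|\le w\|g\|/2+2\le w\|g\|.$$
Return the largest $\lambda\in[-1,1]$ for which the Krylov space contains a unit vector with residual at most $w$, together with that vector. Then $\lambda\ge\lambda_1$. ∎

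For a Hermitian matrix $S$ and a unit vector $x$, an *ascent step* replaces $x$ by a unit maximizer of the Rayleigh quotient on $\operatorname{span}\{x,Sx\}$. Put $\nu=x^*Sx$ and $r=\|(S-\nu)x\|$. If $r>0$, the compression of $S$ to this plane has the form $\begin{bmatrix}\nu&r\\r&\nu'\end{bmatrix}$. Its top eigenvalue $\nu_+$ satisfies $(\nu_+-\nu)(\nu_+-\nu')=r^2$, so
$$\nu_+-\nu\ge\frac{r^2}{2\|S\|}. \tag{9}$$

### 5.2 An imaginary penalty

The matrix $B-i\tau\Phi$ below is a complex absorbing potential in the sense of [18]. Step 2 of the proof adapts the Plancherel argument that relates semigroup and resolvent bounds; see [11].

**Lemma 7.** *Let $B$ and $\Phi$ be Hermitian, with $\|B\|\le1$ and $0\preceq\Phi\preceq4\kappa^{-8}I$. Suppose we are given a unit vector $u$ and $\nu\in\mathbb R$ with*
$$u^*\Phi u\le\kappa,\qquad\|(B-\Phi-\nu)u\|\le\kappa^{25}.$$
*With $\kappa^{-O(1)}$ products by $B$ and $\Phi$, one can find $\tau\in[\kappa,1/\kappa]$, $\mu\in[-1,1]$, a unit vector $x$ and a vector $s$ such that*
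$$\|(B-\mu)x+\tau\Phi s\|=O(\kappa^2),\qquad\tau(x^*\Phi x+s^*\Phi s)\le\frac\pi2\kappa+O(\kappa^2). \tag{10}$$

*Proof.* Put $M=\kappa^{-8}$, $T=\kappa^2M^2$ and $\kappa'=\kappa+5\kappa^2$.

*Step 1: a slowly decaying trajectory.* Let $u_\zeta(t)=\exp(-it(B-e^\zeta\Phi))u$. Then
$$\frac{d}{dt}\|u_\zeta(t)\|^2=-2\operatorname{Im}(e^\zeta)\,u_\zeta(t)^*\Phi u_\zeta(t). \tag{11}$$
Since $u_\zeta(T)$ is entire in $\zeta$, the function $F(\zeta)=\ln\|u_\zeta(T)\|$ is subharmonic. By (11), $F\le0$ on the rectangle $|\operatorname{Re}\zeta|\le\ln(1/\kappa)$, $0\le\operatorname{Im}\zeta\le\pi/2$.

For $0\le t\le T$ we have $\|u_0(t)-e^{-i\nu t}u\|\le T\kappa^{25}$. Hence $u_0(t)^*\Phi u_0(t)\le\kappa+8\kappa^3\le\kappa+\kappa^2$, and (11) gives
$$F(i\phi)\ge-T(\kappa+\kappa^2)\phi+o(\phi)\qquad(\phi\downarrow0). \tag{12}$$

The harmonic function $E(\zeta)=\operatorname{Im}(\zeta-\pi\kappa\sinh\zeta)$ vanishes on the bottom side of the rectangle and is at most $\pi/2$ on the top side. It is nonpositive on the vertical sides, since $\phi\le(\pi/2)\sin\phi$ on $[0,\pi/2]$.

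Suppose that $F\le-\pi T\kappa'/2$ on the whole top side. The maximum principle then gives $F+T\kappa'E\le0$ on the rectangle, so $F(i\phi)\le-T\kappa'(1-\pi\kappa)\phi$. This contradicts (12). Hence there is $\tau\in[\kappa,1/\kappa]$ such that $S=B-i\tau\Phi$ and $u(t)=e^{-itS}u$ satisfy
$$\|u(T)\|\ge e^{-\pi\kappa'T/2}.$$

*Step 2: an approximate eigenvector of $S$.* Put $\Gamma=\pi\kappa'/2+\kappa^2$, and maximize
$$\ln\|u(t)\|+\Gamma t-\frac{t^2}{2M^2}$$
over $t\ge0$. The value at $T$ is at least $\kappa^4M^2/2>\Gamma M$. The values are at most $\Gamma M$ for $t\le M$, and negative for $t\ge M^2$. So there is a maximizer $t_*\in[M,M^2]$, and $\|u(t_*)\|\ge e^{-M^2}$.

Set $\gamma=\Gamma-t_*/M^2\in[-1,\Gamma]$ and
$$U(t)=e^{\gamma(t-t_*)}u(t)/\|u(t_*)\| .$$
Maximality gives $\|U(t)\|\le e^{1/2}$ for $|t-t_*|\le M$. Since $\|u(t)\|$ is nonincreasing, $\|U(t)\|\ge e^{-\Gamma}$ on $[t_*-1,t_*]$. Also $iU'=(S+i\gamma)U$.

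Define $U_m$ by replacing $e^{-itS}$ in the numerator of $U$ by its Taylor polynomial of degree $m=\lceil\kappa^{-26}\rceil$. On $|t-t_*|\le M$ we have $t\|S\|\le10\kappa^{-25}$, and the scalar factor in $U$ is at most $\exp(2\kappa^{-16})$. The replacement therefore changes $U$, $U'$ and $SU$ by less than $M^{-2}$ there.

Let $\chi(t)=\max\{0,1-|t-t_*|/M\}$ and $v_\omega=\int e^{i\omega t}\chi U_m\,dt$. Integration by parts gives
$$(S-\omega+i\gamma)v_\omega=\int e^{i\omega t}\Big[\chi\big((S+i\gamma)U_m-iU_m'\big)-i\chi'U_m\Big]dt .$$
The bracket has squared $L^2$ norm $O(1/M)$, while that of $\chi U_m$ is bounded below by a positive constant. By Plancherel's theorem, some $v_\omega\ne0$ satisfies
$$\|(S-\omega+i\gamma)v_\omega\|=O(\kappa^4)\|v_\omega\|.$$

This vector lies in
$$\mathcal V=\operatorname{span}\{(B-z\Phi)^ju:\ z\in\mathbb C,\ 0\le j\le m\}.$$
The space $\mathcal V$ is spanned by the $O(m^2)$ coefficients of these polynomials in $z$. So $O(m^2)$ products determine $\mathcal V$ and the action of $B$ and $\Phi$ on it.

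With no further products, minimize $\|(B-i\tau\Phi-z)v\|$ over unit $v\in\mathcal V$, $\tau\in[\kappa,1/\kappa]$ and $\operatorname{Im}z\ge-\Gamma$. The minimum is $O(\kappa^4)$. From now on $\tau$ and $S$ refer to the minimizer. Replace $z$ by $v^*Sv$, which moves it by $O(\kappa^4)$ and does not increase the residual. Writing $v^*Sv=\mu-i\gamma_0$, we obtain
$$\|(S-\mu+i\gamma_0)v\|=O(\kappa^4),\qquad|\mu|\le1,\qquad0\le\gamma_0\le\frac\pi2\kappa+O(\kappa^2). \tag{13}$$

*Step 3: return to a real eigenvalue.* Let $\eta=\kappa^3$, $C=\tau\Phi+\eta I$ and $R=(\mu-B+iC)^{-1}$. Then $\|R\|\le1/\eta$, and (13) gives $v=i(\gamma_0+\eta)Rv+O(\kappa)$. Put
$$x=\tfrac i2(R-R^*)v,\qquad s=\tfrac12(R+R^*)v .$$
Then
$$\|x\|\ge v^*x=-\operatorname{Im}(v^*Rv)=\frac{1+O(\kappa)}{\gamma_0+\eta}.$$
Adding and subtracting the equations satisfied by $Rv=s-ix$ and $R^*v=s+ix$ gives
$$(\mu-B)x=Cs,\qquad(\mu-B)s+Cx=v .$$
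Hence $x^*Cx+s^*Cs=x^*v\le\|x\|$. After dividing both $x$ and $s$ by $\|x\|$, we have
$$x^*Cx+s^*Cs\le(\gamma_0+\eta)(1+O(\kappa))\le\frac\pi2\kappa+O(\kappa^2).$$
This proves the second part of (10). It also gives $\eta\|s\|^2=O(\kappa)$, so $(B-\mu)x+\tau\Phi s=-\eta s$ has norm $O(\kappa^2)$.

Finally, $R$ has condition number $\kappa^{-O(1)}$. Richardson iteration on the normal equations computes $Rv$ and $R^*v$ to within $\kappa^{30}$ with $\kappa^{-O(1)}$ products. Since $\|R\|\le\kappa^{-3}$ and $\|\tau\Phi\|\le4\kappa^{-9}$, this error is absorbed in (10). ∎

### 5.3 The algorithm

Given $\kappa$, set
$$J=\lceil\kappa^{-2}(1+3\kappa)\rceil,\qquad\beta_j=\kappa^{-16}(1-\kappa)^{j-J},\qquad h_j=\kappa^{-4}\beta_j^{-1/2},\qquad w=(\kappa/\beta_0)^{1/2}.$$
Then $w\le h_j\le\kappa^4$ for $0\le j\le J$, and
$$1/w=\kappa^{-O(1)}e^{1/(2\kappa)}. \tag{14}$$

**Algorithm 1** (Penalty continuation).

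*Input:* a normalized $\hat Q$, the parameter $\kappa$, and $\alpha\in\{1,2\}$. *Output:* $\hat\lambda$ and $\hat v$.

1. Find $\lambda$ and $g_0$ by Lemma 6, and put $D=A-\lambda$. If $g_0^*Bg_0<0$, replace $B$ by $-B$.
2. For $j=0,\dots,J-1$:
   - Put $\Psi=\psi_{h_j}(D)$ and $\Phi=\beta_jD^2\Psi^2$.
   - Starting from $g_j$, take ascent steps for $B-\Phi$ until the residual is at most $\kappa^{25}$. Call the result $u_j$.
   - If $u_j^*\Phi u_j\le\kappa$, go to step 3. Otherwise put $g_{j+1}=\Psi u_j/\|\Psi u_j\|$.
3. Apply Lemma 7 to $u_j$, obtaining $\tau,\mu,x,s$.
4. Put $\tilde x=\Psi x/\|\Psi x\|$ and $\tilde y=\tau\beta_jD\Psi^2s/\|\Psi x\|$. If $B$ was negated, negate $\mu$ and $\tilde y$.
5. Return $\lambda+\mu\varepsilon$ and the unit vector that Lemma 1(ii) forms from $\mathcal F^{-1}(\tilde x)$ and $\mathcal F^{-1}(\tilde y)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all sufficiently small $\delta$ and all $n$,*
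$$K_{\rm det}(\delta,n)\le\delta^{-C}e^{\pi/(8\delta)},\qquad K_{\rm ran}(\delta,n)\le\delta^{-C}e^{\pi/(16\delta)}\ln(2n).$$

*Proof.* The randomized method is stopped if it exceeds its budget, so we only analyze runs in which Lemma 6 succeeds. Negating $B$, $\mu$ and $y$ only changes the sign of $r_1$, so we may assume $g_0^*Bg_0\ge0$. By (8), $\|\Phi\|\le4\kappa^{-8}$ in every pass.

We first show that the loop reaches step 3. Let $f_j=g_j^*(B-\beta_jD^2)g_j$. Then $f_0\ge-\kappa$, and always $f_j\le1$. Suppose that $f_j\ge-\kappa$ and that $\varphi=u_j^*\Phi u_j>\kappa$. Since $\Phi\preceq\beta_jD^2$ and ascent steps do not decrease the Rayleigh quotient,
$$u_j^*Bu_j-\varphi\ge f_j .$$
In particular $\varphi\le2$, so (8) gives $\|u_j-\Psi u_j\|=O(\kappa^4)$. Also $\beta_{j+1}\|D\Psi u_j\|^2=(1-\kappa)\varphi$. Therefore
$$f_{j+1}=u_j^*Bu_j-(1-\kappa)\varphi+O(\kappa^4)\ge f_j+\kappa^2-\kappa^3 .$$
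If all $J$ passes failed the test, we would have $f_J\ge-\kappa+(1+3\kappa)(1-\kappa)>1$, which is impossible.

We next bound the residual. Since $\tau\ge\kappa$, (10) gives $x^*\Phi x=O(1)$. Hence
$$\|x-\Psi x\|=O(\kappa^4),\qquad\|D\Psi x\|=(x^*\Phi x/\beta_j)^{1/2}=O(\kappa^8).$$
The vector $y=\tau\beta_jD\Psi^2s$ satisfies $Dy=\tau\Phi s$ and $\|y\|\le\tau(\beta_j\,s^*\Phi s)^{1/2}$. By (10),
$$\|Dy+(B-\mu)\Psi x\|=O(\kappa^2),\qquad\|D\Psi x\|\,\|y\|\le\frac\tau2(x^*\Phi x+s^*\Phi s)\le\frac\pi4\kappa+O(\kappa^2).$$
Dividing by $\|\Psi x\|=1+O(\kappa^4)$ and applying Lemma 1(ii), we get $e_P\le\pi\kappa/4+O(\kappa^2)$. Thus $e_P\le\delta$ for a choice of $\kappa$ with $1/\kappa=\pi/(4\delta)+O(1)$.

It remains to count products. By (9), each pass takes $\kappa^{-O(1)}$ ascent steps. Steps 2–4 therefore use $\kappa^{-O(1)}$ applications of $B$, $D$ and $\Psi$. By Lemma 5, each costs $O(w^{-1/\alpha}\ln(1/w))$ products. Adding the cost in Lemma 6 and using (14) gives both bounds. ∎

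Theorems 1 and 2 together give the optimal rates.

**Corollary 1.** (i) *Over normalized matrices of all orders, the infimum of the worst-case projector residual of deterministic algorithms with $k$ products is $(\pi/8+o(1))/\ln k$ as $k\to\infty$.*

(ii) *If $\delta\to0$ and $\delta\ln n\to\infty$, then $\delta\ln K_{\rm det}(\delta,n)\to\pi/8$. If also $\delta\ln\ln n\to0$, then $\delta\ln K_{\rm ran}(\delta,n)\to\pi/16$.*

The exponential cost disappears if the term $\|r_0\|\|y\|$ is dropped.

**Proposition 2.** *For every normalized $\hat Q$ and small $\delta$, a dual number and a unit vector with $e_\lambda\le\delta$ can be found deterministically with $O(\delta^{-4})$ products.*

*Proof.* Let $\beta=12/\delta^2$. By Lemma 6, start from a unit $x$ with $\beta\|(A-\lambda)x\|^2\le1$. Repeatedly set
$$\lambda=x^*Ax,\qquad S=B-\beta(A-\lambda)^2,\qquad\mu=x^*Sx .$$
Stop if $\|(S-\mu)x\|\le\delta/2$, and otherwise take one ascent step for $S$. Updating $\lambda$ does not decrease the Rayleigh quotient, so $\mu$ stays in $[-2,1]$. By (9), each step increases it by $\Omega(\delta^4)$. At the end, $y=-\beta(A-\lambda)x$ is orthogonal to $x$. It gives $r_1=(S-\mu)x$, and $\|r_0\|^2\le3/\beta=\delta^2/4$. ∎

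## 6 Conclusions

Acceleration cannot make the dual quaternion power method both fast and independent of the eigenvalue distribution when accuracy is measured by the projector residual. For normalized matrices of unrestricted order, the best deterministic worst-case rate is $(\pi/8+o(1))/\ln k$. In the range of orders in Corollary 1(ii), randomization halves the exponent of the cost and does no more. The obstruction is a standard part with spacings at many scales, each coupled by the dual part.

These are worst-case statements in exact arithmetic, and Algorithm 1 is meant to establish the exponents rather than for practical use. A guarantee for the projector residual that is polynomial in $1/\delta$ and $\ln n$ requires either an assumption on the matrix, as for DCAM-PM and ADCAM-PM, or stronger access to it, as in EDDCAM-EA.

## References

1. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. arXiv:1911.02212.
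2. Y. Chen, L. Zhang. Improved power methods for computing eigenvalues of dual quaternion Hermitian matrices. arXiv:2505.15584.
3. Y. Chen, L. Zhang. Generalized Jacobi method for computing eigenvalues of dual quaternion Hermitian matrices. arXiv:2405.13649.
4. Y. Chen, L. Zhang. Dual complex adjoint matrix: applications in dual quaternion research. arXiv:2407.12635.
5. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS 2023.
6. A. W. Chou. On the optimality of Krylov information. J. Complexity 3 (1987), 26–40.
7. C. Cui, L. Qi. A power method for computing the dominant eigenvalue of a dual quaternion Hermitian matrix. J. Sci. Comput. 100 (2024), 21.
8. K. R. Davidson, S. J. Szarek. Local operator theory, random matrices and Banach spaces. In: Handbook of the Geometry of Banach Spaces, Vol. I, North-Holland, 2001, 317–366.
9. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
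10. S.-Q. Duan, Q.-W. Wang, X.-F. Duan. On Rayleigh quotient iteration for dual quaternion Hermitian eigenvalue problem. arXiv:2310.20290.
11. B. Helffer, J. Sjöstrand. From resolvent bounds to semigroup bounds. arXiv:1001.4171.
12. P. Jordan, E. Wigner. Über das Paulische Äquivalenzverbot. Z. Phys. 47 (1928), 631–651.
13. J. Kuczyński. On the optimal solution of large eigenpair problems. J. Complexity 2 (1986), 131–162.
14. J. Kuczyński, H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. SIAM J. Matrix Anal. Appl. 13 (1992), 1094–1122.
15. A. S. Nemirovsky, D. B. Yudin. Problem Complexity and Method Efficiency in Optimization. Wiley, 1983.
16. L. Qi, Z. Luo. Eigenvalues and singular values of dual quaternion matrices. Pac. J. Optim. 19 (2023), 257–272.
17. L. Qi, X. Wang, Z. Luo. Dual quaternion matrices in multi-agent formation control. Commun. Math. Sci. 21 (2023), 1865–1874.
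18. U. V. Riss, H.-D. Meyer. Calculation of resonance energies and widths using the complex absorbing potential method. J. Phys. B 26 (1993), 4503.
19. M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. arXiv:1804.01221.
20. L. N. Trefethen. Approximation Theory and Approximation Practice. SIAM, 2013.
21. H. Yang, L. Qi, C. Cui. The power method for non-Hermitian dual quaternion matrices. arXiv:2512.01414.
22. J. Zhao, L. Zhu, A. M.-C. So. Dual quaternion SE(3) synchronization with recovery guarantees. arXiv:2602.00324.
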